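# Consistency and Inconsistency of Reconciliation-Based Species Tree Estimation under Gene Duplication and Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Species trees are often estimated from multi-copy gene trees by minimizing a reconciliation cost. We study the statistical consistency of such methods under the birth-death model of gene duplication and loss (GDL), given true gene trees. Consider any cost that sums, over the gene tree nodes ancestral to at least two species, a function of the three sets of species around the node. This class includes gene tree parsimony and MulRF. We prove that *no such cost is consistent* on four or more species, even on ultrametric trees whose rates vary arbitrarily little between branches. If branch rates may also vary among gene families, then no estimator that uses only the pooled counts of these node types is consistent. These counterexamples need high gene turnover. In the other direction, we prove that duplication parsimony on rooted gene trees *is consistent* on species trees of any size and shape, provided every gene copy entering a branch leaves an extant descendant with probability at least 1/2.

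**Keywords:** Species trees · gene duplication and loss · gene tree parsimony · statistical consistency · reconciliation · MulRF.

## 1 Introduction

The classical way to estimate a species tree from gene families is gene tree parsimony: choose the tree that explains the gene trees with the fewest duplications, or the fewest duplications and losses. The approach goes back to Goodman et al. [6] and Guigó et al. [9], and is implemented in DupTree [23] and DynaDup [3]. MulRF [5] replaces the event count by a Robinson-Foulds distance.

Legried, Molloy, Warnow and Roch [16] proved that the unrooted species tree is identifiable under the birth-death model of gene duplication and loss (GDL) [2], and that the quartet method ASTRAL-multi is statistically consistent. Yet MulRF was slightly more accurate than ASTRAL-multi in their simulations when genes were few, and they remarked on how well both MulRF and DupTree performed. This leaves a basic question: are the methods designed for GDL consistent under GDL?

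The known guarantees for such methods assume away hidden paralogy, that is, duplications masked by later losses. Molloy and Warnow [19] proved consistency of the MulRF criterion when no "adversarial" duplication and loss occurs. Zhang et al. [24] proved consistency of ASTRAL-Pro given correctly rooted and tagged gene trees. Other work concerns quartet methods with coalescence added [11,18], or the most probable sampled gene tree [15]. Parsimony costs are known to be inconsistent under the multispecies coalescent [20,22], but that model has neither duplications nor losses.

We show that the answer is no, and that no choice of event costs repairs it. Theorem 1 applies to every cost that evaluates a gene tree node through the sets of species around it and ignores duplications confined to one species. For each such cost, there are nearly constant rates under which the optimal trees converge to the same set, whatever the true topology of the ingroup. Theorem 2 shows that, when rates vary among families, the pooled counts behind these costs are insufficient for any estimator. Theorem 3 gives five-species counterexamples with exactly constant rates for MulRF and for duplication parsimony on rooted gene trees.

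These failures require heavy gene loss. Theorem 4 shows that duplication parsimony on true rooted gene trees is consistent whenever a copy entering any branch is at least as likely to leave a descendant as to leave none. Hidden paralogy is allowed, and the duplication rates and the number of species are unrestricted. To our knowledge, this is the first consistency theorem for gene tree parsimony under GDL with both rates positive. Its condition on the rates holds in every model condition simulated in [16].

Section 2 defines the methods, Section 3 gives the results, and Section 4 discusses their scope.

## 2 Species tree estimation by reconciliation

The input is a collection $G_1,\dots,G_k$ of binary gene trees. Their leaves are labeled by species, with repetition allowed. We describe each tree using its true root, which a method may or may not use. Let $Z_G$ be the set of species in $G$.

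For an internal node $g$, let $X_g$ and $Y_g$ be the sets of species below its two children. Let $W_g$ be the set of species at the leaves that do not descend from $g$. These three sets may overlap. The *type* of $g$ is $(\{X_g,Y_g\},W_g)$, and $g$ is *informative* if $|X_g\cup Y_g|\ge2$. The *spectrum* $\nu(G)$ is the vector counting the informative nodes of each type.

**Species-set costs.** Fix a finite set of candidate species trees, rooted or unrooted. A *species-set cost* has the form

$$\mathrm{cost}(G,S)=\sum_{g\text{ informative}}\varphi_S(X_g,Y_g,W_g), \tag{1}$$

up to a term that does not depend on the candidate $S$. Each $\varphi_S$ is an arbitrary real function symmetric in its first two arguments. The associated method minimizes $\sum_i\mathrm{cost}(G_i,S)$. It is *statistically consistent* under a model if, almost surely for all large $k$, every minimizer has the true unrooted topology.

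**Parsimony and MulRF.** A rooted tree $S$ *separates* two nonempty sets if they lie in the two different child clades of some vertex of $S$. The *duplication cost* $\mathrm{dup}(G,S)$ is the number of nodes $g$ for which $S$ does not separate $X_g$ and $Y_g$. The following are species-set costs (Appendix A.1):

- every weighted sum of the duplication, loss and deep coalescence [17] costs of a rooted gene tree;
- every nonnegatively weighted sum of the duplication and loss costs, minimized over the rootings of an unrooted gene tree;
- the MulRF distance to a binary candidate.

On single-copy gene trees, ASTRAL's quartet score also has the form (1). The score of ASTRAL-multi does not, because it uses the *numbers* of copies around each node.

## 3 Theoretical results

### 3.1 Gene duplication and loss model

We use the model of [2], as in [16]. The species tree $T$ is rooted and binary, with $n$ leaves. Edge $e$ has length $\eta_e$, duplication rate $\lambda_e$ and loss rate $\mu_e$. A family starts from one copy at the root. Copies duplicate and are lost independently, and at a speciation each copy is passed to both child edges. Removing the extinct lineages gives the gene tree. Families are independent and identically distributed, and gene trees are known without error.

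Only the products $\lambda_e\eta_e$ and $\mu_e\eta_e$ matter. In particular, a model with $\lambda_e=\mu_e>0$ on every edge is a constant-rate model on a tree with rescaled edges.

We need two standard facts. For a vertex $v$, let $m(z,v)$ be the expected number of descendants at $v$ of a copy at a point $z$ above $v$. Put $m_v=m(\text{root},v)$. Put $s_v=\int\lambda(z)m(z,v)\,dz$, integrating along the path from the root to $v$, and $\theta_v=s_v/(1+s_v)$. First, by [13], the number $N_v$ of copies at $v$ satisfies

$$\mathbf P[N_v=\ell]=m_v(1-\theta_v)^2\theta_v^{\ell-1},\qquad \ell\ge1. \tag{2}$$

Second, given $N_v=\ell$, the genealogy of these copies is a *Yule tree* on $\ell$ leaves [14].

A Yule tree can be generated by placing the leaves in a row, giving the $\ell-1$ gaps independent uniform heights in $[0,1]$, and splitting recursively at the highest gap. Its restriction to a uniformly random subset of leaves is again a Yule tree.

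Let $b_\ell(i,j)$ be the expected number of its nodes with $i$ leaves below the left child and $j$ below the right child. For $0\le w<1$,

$$\sum_{\ell\ge i+j}w^{\ell-i-j}\,b_\ell(i,j)=\int_0^1u^{i+j-2}\left(\frac{1-wu}{1-w}\right)^2du. \tag{3}$$

To see this, let $u$ be the height of the node's gap. The $i+j-2$ gaps inside its children must be lower than $u$. On each side, the row either ends or continues with a higher gap and a positive number of leaves. Each side therefore contributes $1+(1-u)w/(1-w)=(1-wu)/(1-w)$.

### 3.2 No species-set cost is statistically consistent

Fix a species $O$. Let $\mathcal T_O$ be the set of rooted binary topologies in which $O$ is a child of the root. We call the other species the *ingroup*, and the edge above them the *stem*. Distinct members of $\mathcal T_O$ have distinct unrooted topologies.

Here is an outline of the argument.

- Under high turnover, a rapid radiation produces gene trees that are nearly Yule trees with independent leaf labels, whatever the order of the speciations.
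- A consistent cost must be impartial, on average, among the possible orders in this limit. Short-edge limits are used in the same way under the coalescent [22].
- A species-set cost that is impartial on average is impartial on *every single gene tree*. This is the main step (Lemma 2).

**Theorem 1 (Inconsistency: all species-set costs).** *Let $n\ge4$ and $\delta>0$. For every species-set cost there is a nonempty set $\mathcal C$ of candidates with the following property. Each $T\in\mathcal T_O$ can be given ultrametric edge lengths and rates $\lambda_e=\mu_e\in[1,1+\delta]$ such that, almost surely for all large $k$, the set of minimizers is exactly $\mathcal C$. In particular, the cost is not statistically consistent under GDL.*

*Proof.* Let $I$ be a finite label set, and let $x=(x_i)_{i\in I}$ have positive entries. Write $x_U=\sum_{i\in U}x_i$, and assume $x_I<1$. Give a rooted tree $H$ with leaves labeled from $I$ the weight

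$$Q_x(H)=(\text{Yule probability of the shape of }H)\prod_{\text{leaves}}x_{\text{label}}.$$

Here shapes are ordered from left to right, as in Section 3.1. Let $|H|$ be the number of leaves. For a function with $F(H)=O(|H|)$, set $\langle F\rangle_x=\sum_HQ_x(H)F(H)$. This is a convergent power series in $x$.

**Lemma 1.** *Suppose the stem has length $\sigma t$. Suppose it is followed by a fixed pattern of speciations, separated by edges of length 1, which produces subtrees $T_i$, $i\in I$. Let $\lambda=\mu=1$ on the stem and on these short edges. Suppose a copy entering the edge above $T_i$ leaves an extant descendant with probability $(y_i+o(1))/t$, where $y_i>0$.*

*Obtain $H^*$ from the ingroup gene tree by contracting the descendants of each such surviving copy to one leaf labeled $i$. Then, for every function on unordered trees with $F(H)=O(|H|)$ and $F(\emptyset)=0$,*

$$\lim_{t\to\infty}\sigma t\,\mathbf E[F(H^*)]=(1-x_I)\langle F\rangle_x,\qquad x_i=\frac{\sigma y_i}{1+\sigma\sum_jy_j}.$$

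The proof is in Appendix A.2. Note that the limit does not depend on the pattern of speciations.

**Lemma 2.** *Let $F(H)=\sum_g\varphi(X_g,Y_g,W_g)+\psi(Z_H)$, where the sum is over internal nodes and $\varphi$ is symmetric in its first two arguments. If $\langle F\rangle_x=0$ on a nonempty open set of $x$, then $F(H)=0$ for every nonempty $H$.*

*Proof (Lemma 2).* By analyticity, $\langle F\rangle_x=0$ for all admissible $x$.

*Step 1: a generating function.* For $U,V,R\subseteq I$, let $N(U,V,R)$ count the nodes whose left set is contained in $U$, whose right set is contained in $V$, and whose outside set $W_g$ is contained in $R$. Möbius inversion gives

$$F=\sum_{U,V\neq\emptyset}\ \sum_R c(U,V,R)\,N(U,V,R)+\psi(Z_H),$$

with $c(U,V,R)=c(V,U,R)$. Put $a=x_U$, $b=x_V$ and $w=x_R$. Multiplying (3) by $a^ib^j$ and summing over $i,j\ge1$ yields

$$\langle N(U,V,R)\rangle_x=\frac1{(1-w)^2}\int_0^1\frac{ab\,(1-wu)^2}{(1-au)(1-bu)}\,du. \tag{4}$$

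Also $\langle\psi\rangle_x$ is rational in $x$, because $\langle\mathbf 1[Z_H\subseteq U]\rangle_x=x_U/(1-x_U)$.

*Step 2: the logarithms must cancel.* Take $x$ with all subset sums distinct. By partial fractions, (4) is a rational function plus rational multiples of $\log(1-a)$ and $\log(1-b)$. The coefficient of $\log(1-a)$ is

$$-\frac{(a-w)^2}{a(1-w)^2}\cdot\frac b{a-b}\quad\text{if }V\ne U,\qquad\qquad-\frac{2w(a-w)}{a(1-w)^2}\quad\text{if }V=U.$$

Both expressions vanish when $R=U$. Hence the coefficient of $\log(1-x_U)$ in $\langle F\rangle_x$ is

$$-2\sum_{R\ne U}\frac{(x_U-x_R)^2}{x_U(1-x_R)^2}\,B_{U,R}(x), \tag{5}$$

where

$$B_{U,R}(x)=\sum_{V\ne U,\emptyset}c(U,V,R)\frac{x_V}{x_U-x_V}+c(U,U,R)\frac{x_R}{x_U-x_R}.$$

Replace $x$ by $\tau x$ with $0<\tau<1$. This leaves $B_{U,R}$ unchanged. The functions $\log(1-\tau x_U)$ have distinct branch points, so they and the constant 1 are linearly independent over the rational functions of $\tau$. Thus (5) vanishes at every $\tau x$. The functions $(1-\tau x_R)^{-2}$ are linearly independent over the reals, so $B_{U,R}(x)=0$ for every $R\ne U$. This holds for a dense set of $x$, and hence identically.

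For fixed $U$, the hyperplanes $x_U=x_V$ with $V\ne U$ are distinct, since no three vertices of the cube $\{0,1\}^I$ are collinear. For $V\ne U,\emptyset$, the function $x_V/(x_U-x_V)$ has a pole along its own hyperplane and nowhere else. These functions are therefore linearly independent. We conclude that

$$c(U,V,R)=0\ \text{ if $U,V,R$ are distinct},\qquad c(U,R,R)=-c(U,U,R)\ \text{ if }R\ne U,\emptyset. \tag{6}$$

*Step 3: what remains ignores the topology.* Define

$$D(U,R)=N(U,U,R)-N(U,R,R)-N(R,U,R).$$

Note that $D(U,\emptyset)=N(U,U,\emptyset)$ and $D(U,U)=-N(U,U,U)$. By (6), $F-\psi$ is a linear combination of the $D(U,R)$.

Consider the vertices of $H$, leaves included, that have only labels from $U$ below them and only labels from $R$ elsewhere. Their number is $N(U,U,R)+L(U,R)$, where $L(U,R)$ counts the leaves among them. Classifying the same vertices as left children, right children or the root gives $N(U,R,R)+N(R,U,R)+\mathbf 1[Z_H\subseteq U]$. Therefore

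$$D(U,R)=\mathbf 1[Z_H\subseteq U]-L(U,R).$$

The right side depends only on the numbers $n_i$ of leaves with each label, so the same is true of $F$. The coefficient of $\prod_ix_i^{n_i}$ in $\langle F\rangle_x$ is then a multinomial coefficient times the corresponding value of $F$. Every such value is zero. □

We return to the theorem. Let $I$ be the ingroup. Give $T\in\mathcal T_O$ the ultrametric lengths with height $2t$, stem length $t$, and all other internal edges of length 1. Set $\lambda=\mu=1/y_A$ on the pendant edge of each $A\in I$, where $1/(1+\delta)<y_A<1$. Set $\lambda=\mu=1$ elsewhere.

By (2), a copy survives an edge with $\lambda=\mu$ with probability $1/(1+\lambda\eta)$. So Lemma 1 applies with $\sigma=1$. As $y$ varies, $x$ ranges over an open set.

For a candidate $S$, let $f^0_S(H)$ and $f^1_S(H)$ be the values of (1) on the trees $H$ and $(O,H)$. Both functions have the form required by Lemma 2. Contracting a single-species subtree does not change (1). The species $O$ is present with probability $\pi=1/(1+2t)$, independently of the ingroup. Hence

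$$\mathbf E[\mathrm{cost}(G,S)]=(1-\pi)\,\mathbf E[f_S^0(H^*)]+\pi\,\mathbf E[f_S^1(H^*)]. \tag{7}$$

By Lemma 2, whenever $f^i_S\ne f^i_{S'}$, the analytic function $\langle f^i_S-f^i_{S'}\rangle_x$ is not identically zero. Choose $y$ so that none of these finitely many functions vanishes at $x$. Let $\mathcal C_0$ be the set of candidates minimizing $\langle f_S^0\rangle_x$. Let $\mathcal C$ be the set of members of $\mathcal C_0$ minimizing $\langle f_S^1\rangle_x$. Neither set depends on $T$.

The members of $\mathcal C_0$ have the same function $f^0$. The members of $\mathcal C$ also have the same $f^1$, so they tie on every possible gene tree. Take $t$ large and apply Lemma 1 to (7). A candidate outside $\mathcal C_0$ has larger expected cost than the members of $\mathcal C$, because $\pi\to0$. So does a candidate in $\mathcal C_0\setminus\mathcal C$, because the first term of (7) cancels exactly. The strong law of large numbers now identifies $\mathcal C$ as the eventual set of minimizers.

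Finally, a given member of $\mathcal C$ has the correct unrooted topology for at most one $T$, and $|\mathcal T_O|\ge3$. □

### 3.3 Pooled counts under rate variation among families

One might hope to use the same counts nonlinearly. For example, one could fit branch-specific rates to the numbers of reconciled events, and then compare candidates by likelihood. The next result rules out every such approach once rates vary among families. The passage from linear criteria to mixtures follows the convexity idea of Štefankovič and Vigoda [21].

In a *finite GDL mixture* on $T$, each family draws its vector of edge rates from a distribution with finite support. In this subsection, families found in fewer than two species are discarded, and $k$ counts the remaining ones.

**Theorem 2 (Insufficiency of pooled counts).** *Let $n\ge4$. Each $T\in\mathcal T_O$, with any positive edge lengths, carries a finite GDL mixture with $\lambda_e=\mu_e>0$ in every component, such that $\mathbf E[\nu(G)]$ is the same for all $T$. For any two of these models, and any estimator of the unrooted topology based only on $\sum_{i\le k}\nu(G_i)$, the sum of the two error probabilities has positive limit inferior as $k\to\infty$.*

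*Proof.* Let $\mathcal L$ be the linear span of the vectors $\nu(H)$ and $\nu((O,H))$, over all trees $H$ labeled by the ingroup. By Lemma 2, a linear functional that vanishes on all the vectors $\langle\nu(H)\rangle_x$ and $\langle\nu((O,H))\rangle_x$ vanishes on $\mathcal L$. So these vectors contain a basis $v_1,\dots,v_d$ of $\mathcal L$. Put $v=v_1+\dots+v_d$.

Fix $T$. Use Lemma 1, and choose the rate on the edge to $O$ so that $\pi$ is near 0 or near 1. This gives GDL models on $T$ whose mean spectra, after positive rescaling, are arbitrarily close to $v_1,\dots,v_d$. These means lie in $\mathcal L$. When they are close enough, they form a basis in which $v$ has positive coordinates. Some mixture of the $d$ models therefore has mean spectrum proportional to $v$.

Every retained gene tree has exactly one informative node with $W_g=\emptyset$. This fixes the constant of proportionality, so the mean does not depend on $T$.

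The support of $\nu(G)$ does not depend on $T$ either. Indeed, the stem can produce any genealogy, and each of its copies can survive in exactly one prescribed species. After subtracting a common support point, we may thus regard the spectra under both models as random vectors whose support contains 0 and generates the same lattice $\mathbb Z^{d'}$. They have a common mean $m$ and finite, nonsingular covariance matrices.

The lattice local limit theorem [4, Theorem 22.1] states that a sum $\Sigma_k$ of $k$ independent copies of such a vector satisfies

$$\sup_{z\in\mathbb Z^{d'}}\left|k^{d'/2}\,\mathbf P[\Sigma_k=z]-\gamma\big((z-km)/\sqrt k\big)\right|\to0,$$

where $\gamma$ is the centered Gaussian density with the same covariance. The sum of the two error probabilities is at least $\sum_z\min\{\mathbf P[\Sigma_k=z],\mathbf P'[\Sigma_k=z]\}$. The limit inferior of this quantity is at least $\int\min\{\gamma,\gamma'\}>0$. □

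ASTRAL-multi remains consistent under these mixtures, because the inequalities between expected quartet counts in [16] are preserved by averaging. The gene trees therefore still identify the unrooted species tree. The information is lost when they are reduced to pooled counts.

### 3.4 Inconsistency with constant rates

For two standard methods, no rate variation is needed at all. The proof is in Appendix A.3.

**Theorem 3 (Inconsistency: constant rates).** *Let $\lambda=\mu=1$ on every edge. For each of MulRF and duplication parsimony on true rooted gene trees, there is an ultrametric tree on five species such that, almost surely for all large $k$, no minimizer has the true unrooted topology.*

### 3.5 Statistical consistency of duplication parsimony

For an edge $e$, let $p_e(X)$ be the probability that a copy entering $e$ has extant descendants in exactly the set of species $X$. Its *extinction probability* is $\rho_e=p_e(\emptyset)$.

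**Theorem 4 (Statistical consistency: duplication parsimony).** *Let $T$ be any rooted binary species tree. Suppose that either*

*(a) $\rho_e\le1/2$ for every edge $e$, or*

*(b) $\mu_e\ge4\lambda_e$ for every edge $e$.*

*Then, given true rooted gene trees, almost surely for all large $k$ the tree $T$ is the unique minimizer of the total duplication cost among rooted binary trees.*

A wrong tree pays for the true speciations that it fails to separate, and it profits from the duplications that it mistakes for speciations. We compare these two quantities at each vertex of $T$ separately, so the bounds do not depend on $n$.

*Proof.* Fix a rooted binary tree $S\ne T$. Call a node $g$ *deceptive* if $S$ separates $X_g$ and $Y_g$ but $T$ does not. Since $T$ separates the two sets at every true speciation, deceptive nodes are true duplications.

For an internal vertex $v$ of $T$, let $\kappa_v$ be the probability that a copy at $v$ leaves nonempty species sets through both child edges, and that $S$ does not separate these two sets. Let $d_v$ be the expected number of deceptive nodes $g$ for which $v$ is the most recent common ancestor of $X_g\cup Y_g$ in $T$. Then

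$$\mathbf E[\mathrm{dup}(G,S)-\mathrm{dup}(G,T)]\ge\sum_v(m_v\kappa_v-d_v). \tag{8}$$

Because $S\neq T$, there is a vertex $v$ whose two child clades are not separated by $S$. For this vertex, $\kappa_v>0$. By the strong law of large numbers, it suffices to prove that $d_v\le0.94\,m_v\kappa_v$ for every $v$. We use a correlation inequality.

**Lemma 3.** *If $X\cap Y=\emptyset$, then $p_e(X)\,p_e(Y)\le\rho_e\,p_e(X\cup Y)$.*

*Proof (Lemma 3).* The transition probabilities of a birth-death chain satisfy $P(i,j')P(i',j)\le P(i,j)P(i',j')$ for $i<i'$ and $j<j'$ [12]. The reason is that two independent paths that change order must meet, and can be swapped after they meet.

The joint law of the copy numbers at the vertices below $e$ is a product of such factors. It therefore satisfies $\mathbf P(\omega)\mathbf P(\omega')\le\mathbf P(\omega\vee\omega')\mathbf P(\omega\wedge\omega')$, with coordinatewise maximum and minimum. By the four functions theorem [1], applied to finite truncations, all events satisfy $\mathbf P(\mathcal A)\mathbf P(\mathcal B)\le\mathbf P(\mathcal A\vee\mathcal B)\mathbf P(\mathcal A\wedge\mathcal B)$.

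Let $\mathcal A$ and $\mathcal B$ be the events that the set of species present is $X$ and $Y$, respectively. That set is $X\cup Y$ on $\mathcal A\vee\mathcal B$, and it is empty on $\mathcal A\wedge\mathcal B$. □

*Step 1: witnesses.* A node $g$ counted by $d_v$ is a node of the genealogy of the copies at $v$. Order these copies from left to right as in Section 3.1. Since $T$ does not separate $X_g$ and $Y_g$, some child of $g$ has species below both child edges of $v$. Call it the *wide* child. The other child has species below some child edge $e$ of $v$. Let $e'$ be the sibling edge. Define:

- $X_1$, the first nonempty species set left through $e$ by a copy below the wide child;
- $X_2$, the first nonempty species set left through $e'$ by a copy below the wide child;
- $Y_1$, the first nonempty species set left through $e$ by a copy below the other child.

Then $S$ separates $X_1\cup X_2$ and $Y_1$. Call any tuple $(e,X_1,X_2,Y_1)$ with this property a *witness*, where $X_1,Y_1$ are nonempty sets below $e$ and $X_2$ is a nonempty set below $e'$.

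A witness is determined by its union $Z=X_1\cup X_2\cup Y_1$. Indeed, $S$ separates exactly one bipartition of $Z$, and $Y_1$ is the part that lies below a single child edge of $v$. In particular, $S$ does not separate the different bipartition $(X_1\cup Y_1,\,X_2)$. Therefore

$$\sum_{\text{witnesses}}p_e(X_1\cup Y_1)\,p_{e'}(X_2)\le\kappa_v. \tag{9}$$

*Step 2: counting nodes with a given witness.* Fix a witness. Let $U\supseteq X_1\cup X_2$ and $V\supseteq Y_1$ be the sibling clades of $S$ that separate it. For a deceptive node with this witness, all species below the wide child lie in $U$, and all species below the other child lie in $V$.

Let $\alpha$ and $\bar\alpha$ be the $p_e$-probabilities of being a possibly empty subset of $U$ and of $V$, respectively. Define $\beta$ and $\bar\beta$ in the same way for $p_{e'}$. Since $U\cap V=\emptyset$,

$$\alpha+\bar\alpha\le1+\rho_e,\qquad\beta+\bar\beta\le1+\rho_{e'}. \tag{10}$$

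Write $h_i(a,b)=\sum_{r=0}^{i-1}a^rb^{i-1-r}$. Given the genealogy, the sets left by different copies, or through different edges, are independent. Consider a node with $i$ copies below the child designated as wide and $j$ below the other. It has the given witness and satisfies the two containments with probability

$$p_e(X_1)\,h_i(\alpha,\rho_e)\cdot p_{e'}(X_2)\,h_i(\beta,\rho_{e'})\cdot p_e(Y_1)\,h_j(\bar\alpha,\rho_e)\,\bar\beta^{\,j}.$$

By (2) and (3), the expected number of nodes with $i$ copies on the left and $j$ on the right is $m_v\int_0^{\theta_v}(1-u)^2u^{i+j-2}\,du$. Either child may be the wide one. Summing over $i,j$ and applying Lemma 3, we see that the witness contributes at most

$$2\rho_eJ\cdot m_v\,p_e(X_1\cup Y_1)\,p_{e'}(X_2)$$

to $d_v$, where

$$J=\int_0^{\theta_v}(1-u)^2\Big(\sum_{i\ge1}u^{i-1}h_i(\alpha,\rho_e)h_i(\beta,\rho_{e'})\Big)\Big(\sum_{j\ge1}u^{j-1}\bar\beta^{\,j}h_j(\bar\alpha,\rho_e)\Big)du.$$

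By (9), it remains to show that $2\rho_eJ\le0.94$. Note that $J$ is nondecreasing in each of its parameters.

*Step 3: case (a).* By (10), we may increase the parameters until $\theta_v=1$, $\rho_e=\rho_{e'}=1/2$, and $\alpha+\bar\alpha=\beta+\bar\beta=3/2$, with all four of these terms in $[1/2,1]$. Summing the geometric series, the integrand becomes

$$\frac{(1-u)^2\,(1-\alpha\beta u^2/4)\,\bar\beta}{(1-\alpha\beta u)(1-\bar\alpha\bar\beta u)(1-\alpha u/2)(1-\beta u/2)(1-\bar\beta u/2)(1-u/4)}.$$

Let $z=\max\{\alpha\bar\beta/2,\,1/4\}$. We make four observations.

- Since $\alpha\beta\ge1/4$, we have $1-\alpha\beta u^2/4\le(1-u/4)(1+u/4)$.
- Since $\alpha u(1+\bar\beta)/2\le1$, we have $\bar\beta(1-\alpha\bar\beta u/2)\le1-\alpha u/2$. Hence $\bar\beta/(1-\alpha u/2)\le1/(1-zu)$.
- The numbers $\alpha\beta$, $\bar\alpha\bar\beta$ and $z$ are each at least $1/4$. Their sum is a maximum of two functions that are affine in each of $\alpha$ and $\beta$, and checking the four corners shows that it is at most $3/2$. By concavity of the logarithm, $(1-\alpha\beta u)(1-\bar\alpha\bar\beta u)(1-zu)\ge(1-u)(1-u/4)^2$.
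- For the same reason, $(1-\beta u/2)(1-\bar\beta u/2)\ge(1-u/2)(1-u/4)$.

Together these give

$$2\rho_eJ\le\int_0^1\frac{(1-u)(1+u/4)}{(1-u/2)(1-u/4)^3}\,du=\frac{32}3-24\log\frac32<0.94.$$

To evaluate the integral, substitute $w=4-u$. The integrand is then $384w^{-3}+16w^{-2}+24w^{-1}-24(w-2)^{-1}$ on $[3,4]$.

*Step 4: case (b).* Here $m(z,v)\le\exp(-3\int_z^v\lambda)$ for every point $z$ above $v$. Hence $s_v\le1/3$ and $\theta_v\le1/4$. Using $h_i\le i$ and $\rho_e,\bar\beta\le1$,

$$2\rho_eJ\le2\int_0^{1/4}\frac{1+u}{(1-u)^3}\,du=\frac89<0.94.\qquad\square$$

**Checking condition (a).** Moving up an edge, the probability $q$ that a copy leaves a descendant obeys $q'=q(\lambda(1-q)-\mu)$. It equals 1 at a leaf. At a speciation it is at least $3/4$ if both child edges have $\rho\le1/2$. By induction from the leaves, (a) holds if every edge satisfies at least one of the following conditions:

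1. $\lambda_e\ge2\mu_e$, since then $q'\ge0$ at $q=1/2$;
2. $\mu_e\eta_e\le\log(3/2)$, since $q'\ge-\mu q$;
3. $\lambda_e\ge\mu_e$ and $\mu_e\eta_e\le2/3$, since then $(1/q)'\le\mu$.

The simulations in [16] use $\lambda=\mu\le5\times10^{-10}$ and branches shorter than $9\times10^8$ generations. Thus $\mu\eta_e<0.45$, and the third condition holds throughout.

**Polynomial time.** Dynamic programming minimizes the duplication cost in polynomial time over the trees whose clades belong to a given list [3,10]. Take the list of species sets below the nodes of the input trees. Almost surely some input tree eventually equals $T$, and from then on $T$ belongs to the search space. This constrained method is therefore consistent under the hypotheses of Theorem 4.

## 4 Discussion and Conclusion

Together with [16], Theorems 1 and 2 identify a feature of gene trees that matters for consistency under GDL. A sum over nodes can be consistent for all rates if it uses the number of copies of each species around a node. It cannot be if it uses only which species are present and ignores duplications confined to one species. Theorem 4 shows that the duplication cost is nevertheless consistent over a wide range of parameters.

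The assumption $\delta>0$ in Theorem 1 cannot be dropped. With constant rates $\lambda=\mu>0$ on an ultrametric tree, the probability that two species both carry a family is the second moment of a martingale at their divergence time. It is thus strictly larger for more recent divergences. Charging one unit for each rooted triple $AB|C$ of the candidate with $\{A,B\}\not\subseteq Z_G$ then gives a consistent species-set cost. Theorem 3 shows that duplication parsimony and MulRF do not share this property.

Our results have several limitations. The counterexamples use long branches around a rapid radiation, and we have not measured the bias on empirical data. Theorem 4 requires true rooted gene trees, whereas the comparison of methods in [16] used estimated unrooted ones. We do not claim that its constants $1/2$ and $4$ are optimal. Methods outside the class (1) are not covered, including ASTRAL-Pro, distance methods, and likelihoods that sum over reconciliations.

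It remains open whether Theorem 4 has analogues for MulRF, for the duplication-loss cost, and for unrooted gene trees. It would also be useful to know how many gene families parsimony needs where it is consistent.

## References

1. Ahlswede, R., Daykin, D.E.: An inequality for the weights of two families of sets, their unions and intersections. Z. Wahrsch. Verw. Gebiete **43**, 183–185 (1978)
2. Arvestad, L., Lagergren, J., Sennblad, B.: The gene evolution model and computing its associated probabilities. J. ACM **56**(2) (2009)
3. Bayzid, M.S., Mirarab, S., Warnow, T.: Inferring optimal species trees under gene duplication and loss. In: Pacific Symposium on Biocomputing, pp. 250–261 (2013)
4. Bhattacharya, R.N., Ranga Rao, R.: Normal Approximation and Asymptotic Expansions. Wiley (1976)
5. Chaudhary, R., Burleigh, J.G., Fernández-Baca, D.: Inferring species trees from incongruent multi-copy gene trees using the Robinson-Foulds distance. Algorithms Mol. Biol. **8**, 28 (2013)
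6. Goodman, M., Czelusniak, J., Moore, G.W., Romero-Herrera, A.E., Matsuda, G.: Fitting the gene lineage into its species lineage, a parsimony strategy illustrated by cladograms constructed from globin sequences. Syst. Zool. **28**, 132–163 (1979)
7. Górecki, P., Eulenstein, O., Tiuryn, J.: Unrooted tree reconciliation: a unified approach. IEEE/ACM Trans. Comput. Biol. Bioinform. **10**(2), 522–536 (2013)
8. Górecki, P., Tiuryn, J.: Inferring phylogeny from whole genomes. Bioinformatics **23**(2), e116–e122 (2007)
9. Guigó, R., Muchnik, I., Smith, T.F.: Reconstruction of ancient molecular phylogeny. Mol. Phylogenet. Evol. **6**, 189–213 (1996)
10. Hallett, M.T., Lagergren, J.: New algorithms for the duplication-loss model. In: RECOMB, pp. 138–146 (2000)
11. Hill, M., Legried, B., Roch, S.: Species tree estimation under joint modeling of coalescence and duplication: sample complexity of quartet methods. Ann. Appl. Probab. **32**(6) (2022)
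12. Karlin, S., McGregor, J.: Coincidence probabilities. Pacific J. Math. **9**, 1141–1164 (1959)
13. Kendall, D.G.: On the generalized "birth-and-death" process. Ann. Math. Statist. **19**, 1–15 (1948)
14. Lambert, A., Stadler, T.: Birth-death models and coalescent point processes: the shape and probability of reconstructed phylogenies. Theor. Popul. Biol. **90**, 113–128 (2013)
15. Legried, B.: Anomaly zones for uniformly sampled gene trees under the gene duplication and loss model. arXiv:2309.01663 (2023)
16. Legried, B., Molloy, E.K., Warnow, T., Roch, S.: Polynomial-time statistical estimation of species trees under gene duplication and loss. J. Comput. Biol. **28**(5), 452–468 (2021)
17. Maddison, W.P.: Gene trees in species trees. Syst. Biol. **46**(3), 523–536 (1997)
18. Markin, A., Eulenstein, O.: Quartet-based inference methods are statistically consistent under the unified duplication-loss-coalescence model. arXiv:2004.04299 (2020)
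19. Molloy, E.K., Warnow, T.: FastMulRFS: fast and accurate species tree estimation under generic gene duplication and loss models. Bioinformatics **36**(Suppl. 1), i57–i65 (2020)
20. Sapoval, N., Nakhleh, L.: On the consistency of duplication, loss, and deep coalescence gene tree parsimony costs under the multispecies coalescent. Preprint (2026)
21. Štefankovič, D., Vigoda, E.: Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions. J. Comput. Biol. **14**(2), 156–189 (2007)
22. Than, C.V., Rosenberg, N.A.: Consistency properties of species tree inference by minimizing deep coalescences. J. Comput. Biol. **18**(1), 1–15 (2011)
23. Wehe, A., Bansal, M.S., Burleigh, J.G., Eulenstein, O.: DupTree: a program for large-scale phylogenetic analyses using gene tree parsimony. Bioinformatics **24**(13), 1540–1541 (2008)
24. Zhang, C., Scornavacca, C., Molloy, E.K., Mirarab, S.: ASTRAL-Pro: quartet-based species-tree inference despite paralogy. Mol. Biol. Evol. **37**(11), 3292–3307 (2020)

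## A Additional proofs

### A.1 Parsimony and MulRF are species-set costs

*Rooted gene trees.* The event at $g$ and the losses on its two child edges are determined by the most recent common ancestors of $X_g$, $Y_g$ and $X_g\cup Y_g$. So are the path lengths that enter the deep coalescence cost. This holds whether ancestors are taken in $S$ or in its restriction to $Z_G=X_g\cup Y_g\cup W_g$.

An uninformative node is a duplication without losses for every $S$. A term depending only on $S$ and $Z_G$ can be charged to the root, which is the unique node with $W_g=\emptyset$. Families confined to one species are ignored.

*MulRF.* For binary $S$, the MulRF distance is a term independent of $S$ minus twice the number of edges of $G$ whose two sides have disjoint species sets forming a bipartition of $S$ restricted to $Z_G$ [5,19].

The edge from $g$ to its first child has sides $X_g$ and $Y_g\cup W_g$. If these are disjoint, then $g$ is informative. Any count of edges with prescribed disjoint sides therefore has the form (1). The two edges at the root form a single unrooted edge and receive weight $1/2$ each.

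*Unrooted gene trees.* Let $U|V$ be the bipartition of $Z_G$ that $S$ separates. Call a species set *pure* if it is contained in $U$ or in $V$. By [7,8], there is an edge of $G$ whose sides are both pure or both impure, and rooting on any such edge minimizes the weighted duplication-loss cost. Root $G$ there, and consider the three sides of an internal node.

- If two sides lie in the same part of $U|V$, they are the children.
- Otherwise, if two sides are pure, they are the children.
- If at least two sides are impure, the node is a duplication mapped to the common ancestor of $Z_G$. Losses occur only toward its pure side, if it has one.

In each case the node's cost is determined by its type, and uninformative nodes contribute a constant. The cost of the new root is determined by $S$, $Z_G$, and whether some edge has sides $U$ and $V$. There is at most one such edge, so this last indicator is an edge count of the kind treated above.

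### A.2 Proof of Lemma 1

Each copy at the end of the stem independently produces a possibly empty subtree of $H^*$, which we call its *block*. The number of its descendants entering the edge above $T_i$ has mean 1 and bounded second moment. So the expected number of leaves labeled $i$ in a block is $(y_i+o(1))/t$, and the size $L$ of a block satisfies $\mathbf E[L(L-1)]=O(t^{-2})$.

It follows that a block is nonempty with probability $\varepsilon=(\sum_iy_i+o(1))/t$. Given that it is nonempty, it is the single leaf $i$ with probability tending to $y_i/\sum_jy_j=x_i/x_I$.

On the stem, $m_v=1$ and $s_v=\sigma t$. Thinning (2) with retention probability $\varepsilon$ shows that the number $K$ of nonempty blocks satisfies

$$\sigma t\,\mathbf P[K=\ell]=(1-\theta)\theta^\ell\quad(\ell\ge1),\qquad\theta=\frac{\sigma t\varepsilon}{1+\sigma t\varepsilon}\to x_I.$$

Given $K$, these blocks are independent and are joined by a Yule tree. Thus $\sigma t\,\mathbf P[H^*=H]\to(1-x_I)Q_x(H)$ for each nonempty $H$. Moreover,

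$$\sigma t\,\mathbf E|H^*|\to\sigma\sum_iy_i=\frac{x_I}{1-x_I}=(1-x_I)\sum_HQ_x(H)\,|H|.$$

By Scheffé's lemma, the pointwise convergence therefore holds in $\ell^1$ with weights $|H|$. This proves the claim for every $F(H)=O(|H|)$. □

### A.3 Proof of Theorem 3

The species are $A,A',B,C,O$. Write $a$ for the clade $(A,A')$, and write $b,c$ for $B,C$. Consider the topologies

$$S_c=(((a,b),c),O),\qquad S_a=(((b,c),a),O).$$

On either one, place the root at height $(1+\sigma)t$, the two speciations among $a,b,c$ at heights $t$ and $t-1$, and the split of $A$ from $A'$ at height $t/2$.

When $\lambda=\mu=1$, the reciprocal of the survival probability increases at unit rate up an edge. The survival probability is thus $(4+o(1))/t$ at the split of $A$ from $A'$, and $(4/3+o(1))/t$ at the top of the edge above it. Lemma 1 applies with $y_a=4/3$ and $y_b=y_c=1$. Hence

$$x_b=x_c=\xi,\qquad x_a=\frac{4\xi}3,\qquad \xi=\frac{\sigma}{1+10\sigma/3}.$$

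For $i\in\{a,b,c\}$, define two functions of a tree $H$ labeled by $a,b,c$:

- $P_i(H)$ is the number of nodes at which one child has label set $\{i\}$ and the other has exactly the two remaining labels;
- $M_i(H)$ is the indicator that all three labels occur and the leaves not labeled $i$ form a clade.

The restrictions of $S_a$ and $S_c$ agree on any set of species that misses one of $a,b,c$. Therefore

$$\mathrm{dup}(G,S_a)-\mathrm{dup}(G,S_c)=P_c(H^*)-P_a(H^*).$$

For MulRF, the corresponding difference is $2(M_c(H^*)-M_a(H^*))$ when $O$ is present, and zero otherwise.

We expand $\langle P_c-P_a\rangle_x$ and $\langle M_c-M_a\rangle_x$ for small $\xi$. Trees missing a label contribute nothing. Trees with three leaves contribute zero by symmetry. On four distinguished leaves, the Yule law gives probability $1/18$ to each caterpillar and $2/18$ to each balanced tree. For the labels $i,i,j,l$, it gives the following table.

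| Tree | $18\times$ probability | $P_i$ | $P_l$ | $M_i$ | $M_l$ |
|---|---|---|---|---|---|
| $((i,i),(j,l))$ | 2 | 1 | 0 | 1 | 0 |
| $((i,j),(i,l))$ | 4 | 0 | 0 | 0 | 0 |
| $(((i,i),j),l)$ | 1 | 0 | 1 | 0 | 1 |
| $(((i,i),l),j)$ | 1 | 0 | 0 | 0 | 0 |
| $(((i,j),i),l)$ | 2 | 0 | 1 | 0 | 1 |
| $(((i,l),i),j)$ | 2 | 0 | 0 | 0 | 0 |
| $(((i,j),l),i)$ | 2 | 0 | 1 | 0 | 0 |
| $(((i,l),j),i)$ | 2 | 0 | 0 | 0 | 0 |
| $(((j,l),i),i)$ | 2 | 1 | 0 | 1 | 0 |
| Weighted total | 18 | 4 | 5 | 4 | 3 |

The trees with these labels have total $Q_x$-weight $12x_i^2x_jx_l$. Summing over the choice of the repeated label gives

$$\langle P_c-P_a\rangle_x=\tfrac23x_ax_bx_c(x_a-x_c)+O(\xi^5)=\tfrac8{27}\xi^4+O(\xi^5),$$

$$\langle M_c-M_a\rangle_x=\tfrac23x_ax_bx_c(x_c-x_a)+O(\xi^5)=-\tfrac8{27}\xi^4+O(\xi^5).$$

Fix $\sigma$ small, and then take $t$ large. By Lemma 1, if the true tree is $S_c$, then $S_a$ has smaller expected MulRF distance. If the true tree is $S_a$, then $S_c$ has smaller expected duplication cost.

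For the duplication cost, we must also exclude the other rootings of $S_a$. In each of them, $O$ is not a child of the root. Moving $O$ to that position changes the cost of no gene tree node except a root joining $O$ to the ingroup. Such a root never counts as a duplication after the move. Before the move, it counts as one whenever all five species are present. The move therefore strictly lowers the expected cost.

Thus, for each method, every candidate with the true unrooted topology has larger expected cost than some other candidate. The strong law of large numbers completes the proof. □
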